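# Preconditioned Gradient Descent Can Miss the Cubic-Regularized Newton Step by a Squared-Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent started at the origin is known to find the global minimum of a generic non-convex quadratic with cubic regularization. We determine how much of this guarantee survives a fixed preconditioner with condition number $\kappa$, or equivalently an ellipsoidal norm in the regularizer. Throughout, the method starts at the origin and the step size is at most the inverse of the preconditioned smoothness constant. For every preconditioner other than a multiple of the identity, there is an instance on which the method converges to a non-global local minimum for all such step sizes. In dimension of order $\log\kappa$, giving one coordinate a $\kappa$ times larger step can leave the method with only an $O(1/\log^2\kappa)$ fraction of the optimal decrease. We prove a matching guarantee, in every dimension, for limit points that are second-order stationary. Over such points the worst-case approximation factor is $1+\Theta(\log\kappa+\log^2\kappa)$, for all $\kappa\ge1$.

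## 1 Introduction

Each iteration of Newton's method with cubic regularization [9, 14] calls for a solution of

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x)\triangleq\tfrac12x^TAx+b^Tx+\tfrac{\rho}{3}\|x\|^3, \tag{1}
$$

where $\rho>0$ and the symmetric matrix $A$ may have negative eigenvalues. The function $f$ can have many saddle points and a local minimizer that is not global. Carmon and Duchi [3, 4] showed that gradient descent from the origin avoids all of them, provided that $b$ is not orthogonal to the bottom eigenvector of $A$. Their linear convergence rate is governed by a condition number.

The usual way to improve such a rate is to precondition. We therefore consider the iteration

$$
x_0=0,\qquad x_{t+1}=x_t-\eta P\nabla f(x_t), \tag{2}
$$

where $P\succ0$ is fixed and has condition number $\kappa$. This iteration also arises in two other ways.

1. Under the substitution $x=P^{1/2}w$, it is *plain* gradient descent on a quadratic regularized by $\frac\rho3(w^TPw)^{3/2}$. Scaled norms of this kind are standard in trust-region methods [6].
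2. For diagonal $P$, it is gradient descent with a separate step size for each coordinate.

Let $x_\star$ be a global minimizer of $f$. Since $f(0)=0$, we measure a limit point $\bar x$ of (2) by its *approximation factor* $f(x_\star)/f(\bar x)\ge1$. This is the best possible decrease of the model divided by the decrease obtained.

### 1.1 Outline of our contribution

Section 2 collects basic facts and fixes our step size condition. Section 3 states the results and Section 4 proves them, with some calculations left to the appendices.

We first show that the global convergence theorem of [3] extends to no preconditioner other than a multiple of the identity (Theorem 3.1). Our main construction then shows that the loss is unbounded: the approximation factor can be of order $\log^2\kappa$, even for $P=\operatorname{diag}(\kappa,1,\dots,1)$ (Theorem 3.2). In this example the iterates sit in a shallow well that is dragged outward over $\Theta(\log\kappa)$ time scales, while a deep well opens behind them.

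Both examples are optimal up to numerical constants among second-order stationary limit points (Theorem 3.3). The analysis in [3] relies on the monotonicity of $\|x_t\|$ and on the signs of $x_t$ in the eigenbasis of $A$, which are not available here. We use a different principle: raising the norm by $\Delta$ on a single time scale forces $f$ to drop by order $\rho\Delta^3$, and only $O(1+\log\kappa)$ time scales matter. Section 5 applies this to the outer Newton iteration, and Section 6 discusses remedies and open questions.

### 1.2 Related work

The closest results are those of Carmon and Duchi [3, 4], which treat $P=I$. Beck and Vaisbourd [2] prove global convergence of simple first-order methods for the Euclidean trust-region problem, and Wang and Abernethy [17] study heavy-ball momentum on (1). Classical subproblem solvers handle a preconditioner by using it to define the norm [6, 8], so that the two always match. Doikov, Stich and Jaggi [7] study Hessian-dependent preconditioners for a class of functions that includes (1). We know of no earlier bound, in either direction, on the approximation factor of (2).

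Martínez [12] showed that the trust-region problem has at most one non-global local minimizer, and Hsia, Sheu and Yuan [11] extended this to regularized problems. Our examples converge to that point. Yuan's theorem [18] that truncated conjugate gradients obtains half of the optimal decrease on convex models is a guarantee of the same type as Theorem 3.3. Ellipsoidal problems can be solved globally by convex reformulation [16], so our lower bounds concern the dynamics (2) and not the tractability of the problem.

Several of our tools are borrowed. Geometrically spaced rates and dyadic time scales appear in the path length bounds of Gupta, Balakrishnan and Ramdas [10]. Comparison with a subsolution is the standard technique for cooperative systems [15]. Marumo and Takeda [13] use upper bounds on the error of the trapezoid rule in non-convex optimization, whereas we need a lower bound. The proof of Theorem 3.3(ii) is a perturbed form of the sign argument in [3].

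## 2 Preliminaries and basic convergence guarantees

We assume $b\ne0$. We write $\lambda_1$ for the smallest eigenvalue of $A$, $v_1$ for a corresponding unit eigenvector, and $\|v\|_P^2=v^TPv$. Logarithms are natural unless marked otherwise, and $C$ denotes a numerical constant. We let

$$S\triangleq\{x: f(x)\le0\},$$

which is compact. The derivatives of $f$ are

$$\nabla f(x)=(A+\rho\|x\|I)x+b,\qquad \nabla^2f(x)=A+\rho\|x\|I+\rho\frac{xx^T}{\|x\|},$$

with $\nabla^2f(0)=A$. The Hessian is $2\rho$-Lipschitz. A point is *second-order stationary* if its gradient vanishes and its Hessian is positive semidefinite.

### 2.1 Stationary points of $f$

Let $\bar x$ be stationary, and write $\bar r=\|\bar x\|$ and $r=\|x\|$. Substituting $b=-(A+\rho\bar rI)\bar x$ gives the following identity, stated in [3] for $\bar x=x_\star$:

$$
f(x)=f(\bar x)+\tfrac12(x-\bar x)^T(A+\rho\bar rI)(x-\bar x)+\tfrac\rho6(r-\bar r)^2(\bar r+2r). \tag{3}
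$$

A stationary point is a global minimizer if and only if $\lambda_1+\rho\bar r\ge0$ [5, Theorem 3.1]. Define $L\triangleq(6|f(x_\star)|/\rho)^{1/3}$. Applying (3) with $\bar x=x_\star$, first at $x=0$ and then at any $x\in S$, gives

$$
\|x_\star\|\le L,\qquad -\lambda_1\le\rho L,\qquad \|x\|\le2L\ \text{ for all }x\in S. \tag{4}
$$

**Lemma 2.1.** *If $\bar x$ is second-order stationary, then $f(\bar x)-f(x_\star)\le4\rho\|\bar x\|^3$.*

**Proof.** We have $\bar r>0$ because $b\neq0$, and the Hessian condition gives $A+\rho\bar rI\succeq-\rho\bar rI$. Put $s=r/\bar r$. By (3) and $\|x-\bar x\|\le r+\bar r$,

$$f(x)-f(\bar x)\ge\rho\bar r^3\left(\tfrac13s^3-s^2-s-\tfrac13\right).$$

On $s\geq 0$ the cubic is smallest at $s=1+\sqrt2$, where it exceeds $-4$. ∎

### 2.2 Properties of preconditioned gradient descent

We use the standard step size condition, measured in the geometry of $P$.

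**Assumption A.** *The step size $\eta>0$ satisfies $\eta\nabla^2f(x)\preceq P^{-1}$ for all $x\in S$.*

All sufficiently small step sizes satisfy it, and for $P=I$ so do all step sizes allowed in [3]. Neither (2) nor Assumption A changes if we multiply $P$ by a positive scalar and divide $\eta$ by it. We will use this to normalize $P$.

**Lemma 2.2.** *Let Assumption A hold. Then $x_t\in S$ and*

$$f(x_t)-f(x_{t+1})\ge\tfrac\eta2\|\nabla f(x_t)\|_P^2\qquad\text{for all }t.$$

*Every limit point $\bar x$ is stationary and satisfies $f(x_t)\downarrow f(\bar x)<0$. If $\nabla^2f(\bar x)$ is nonsingular, then $x_t\to\bar x$.*

Appendix A contains the routine proof.

## 3 Worst-case approximation factors

### 3.1 Theoretical results

We call a stationary point with positive definite Hessian a *nondegenerate local minimizer*. Our first example applies to every preconditioner.

**Theorem 3.1.** *Let $P\succ0$ have condition number $\kappa>1$. There is an instance of (1) on which, for every $\eta$ satisfying Assumption A, the iteration (2) converges to a nondegenerate local minimizer $\bar x$ with*

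$$\frac{f(x_\star)}{f(\bar x)}\ge1+\frac1{50}\cdot\frac{\kappa-1}{\kappa+1}.$$

The main example makes the factor arbitrarily large.

**Theorem 3.2.** *Let $N\ge20$ be an integer, and let $P\succ0$ have at least $N$ eigenvalues that are at most $e^{-2N}\lambda_{\max}(P)$. There is an instance of (1) on which, for every $\eta$ satisfying Assumption A, the iteration (2) converges to a nondegenerate local minimizer $\bar x$ with*

$$\frac{f(x_\star)}{f(\bar x)}\ge\frac{N^2}{36}\qquad\text{and}\qquad\frac{\rho\|\bar x\|^3}{|f(\bar x)|}\ge\frac{N^2}{72}.$$

For the matching guarantee, let $\chi$ be the tangent of the angle between $v_1$ and $P^{-1}v_1$:

$$\chi\triangleq\frac{\|P^{-1}v_1-\alpha v_1\|}{\alpha},\qquad\alpha\triangleq v_1^TP^{-1}v_1.$$

Since $\alpha$ lies between the extreme eigenvalues of $P^{-1}$, we have $\chi\le\kappa-1$.

**Theorem 3.3.** *Let Assumption A hold, let $\bar x$ be a limit point of (2), and let $m=\lceil\log_2\kappa\rceil$.*

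*(i) We have $\rho\|\bar x\|^3\le2^{11}(1+m^2)\,|f(\bar x)|$. If $\bar x$ is second-order stationary, then*

$$\frac{f(x_\star)}{f(\bar x)}\le1+2^{13}(1+m^2).$$

*(ii) If $\bar x$ is second-order stationary, then also $f(\bar x)-f(x_\star)\le48\,\chi\,|f(x_\star)|$.*

Let $\Gamma(\kappa)$ be the supremum of $f(x_\star)/f(\bar x)$ over all dimensions, instances, preconditioners with condition number at most $\kappa$, step sizes satisfying Assumption A, and second-order stationary limit points $\bar x$ of (2).

**Corollary 3.4.** *For all $\kappa\ge1$,*

$$C^{-1}\left(\log\kappa+\log^2\kappa\right)\le\Gamma(\kappa)-1\le C\left(\log\kappa+\log^2\kappa\right).$$

*The lower bound is attained by $P=\operatorname{diag}(\kappa,1,\dots,1)$ in dimension at most $2+\frac12\log\kappa$.*

**Proof.** For the lower bound, use Theorem 3.1 with $d=2$ when $1<\kappa<e^{40}$. For larger $\kappa$, use Theorem 3.2 with $N=\lfloor\frac12\log\kappa\rfloor$ and $d=N+1$.

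For $\kappa\ge2$ the upper bound follows from Theorem 3.3(i). For $\kappa\le2$, part (i) gives $|f(x_\star)|\le C|f(\bar x)|$. Part (ii) then gives $f(x_\star)/f(\bar x)-1\le C(\kappa-1)\le 2C\log\kappa$. ∎

We add three remarks.

(i) The examples are robust. The Jacobian $I-\eta P\nabla^2f(\bar x)$ has its eigenvalues in $[0,1)$, so $\bar x$ is an attracting fixed point. For each fixed $\eta$, sufficiently small changes in $A$, $b$, $P$ or $x_0$ therefore lead to a nearby limit. In particular, the small random perturbation of $b$ that resolves the "hard case" in [3] does not help.

(ii) The second-order hypothesis plays the role of the assumption $v_1^Tb\ne0$ in [3], and it cannot be dropped even for $P=I$. If $\lambda_1<0$ and $b$ is a tiny eigenvector for a positive eigenvalue, the iterates converge to a saddle point of nearly zero value.

(iii) We have made no attempt to optimize the constants.

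### 3.2 Illustration of the main construction

The instance in Theorem 3.2 has one fast variable $y$, which carries almost all of the norm, and slow variables $z_1,\dots,z_N$. With $a_k=k-\frac12$, the objective is close to

$$\tfrac13|y|^3-36y+\sum_{k=1}^N\left[z_k^2-2z_k(y-a_k)\right].$$

The variable $z_k$ starts at zero and relaxes toward $y-a_k$ on the time scale $e^{k}$. Once it has relaxed, it contributes $-(y-a_k)^2$. After the first $n$ variables have relaxed, the function of $y\ge0$ that remains has derivative

$$y^2-36-2\sum_{k\le n}(y-a_k)=(y-n)^2-36.$$

So there is a shallow well at $y=n+6$, which moves one unit to the right on each time scale. Each move lowers the objective by only $O(1)$, because $y$ is close to $a_k$ while $z_k$ relaxes. The same terms $-(y-a_k)^2$ are very negative on the other side of the origin. The iterates end at value $-\Theta(N)$, while the minimum is $-\Theta(N^3)$. Section 4.2 turns this picture into a proof.

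## 4 Proofs of main results

Both examples are built on a subspace spanned by eigenvectors of $P$. On its orthogonal complement we let $A$ and $b$ vanish. This changes neither the iterates nor the optimal value, and it adds the positive definite block $\rho\|\bar x\|I$ to the Hessian at $\bar x$. Assumption A for the full problem implies it for the restricted one, so we may ignore the complement. Both examples have $\rho=1$, and we write $r=\|x\|$.

### 4.1 Proof of Theorem 3.1

Let $\delta=\frac{\kappa-1}{\kappa+1}$. We work in the plane spanned by two extreme eigenvectors of $P$. After rotating by $45^\circ$ and rescaling $P$, we have coordinates $x=(y,z)$ in which

$$P^{-1}=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}.$$

Set $c=\delta/100$ and

$$f(y,z)=\tfrac13r^3-\tfrac12y^2-cy+50(z-0.1)^2-\tfrac12 .$$

The function $\frac13r^3-\frac12r^2-\frac{r}{100}$ is at least $-0.18$, and it exceeds $\frac12$ for $r\ge2$. Hence $f(x_\star)\ge-0.68$, and on $S$ we have $r<2$ and $-0.02\le z\le0.22$. Assumption A at the origin gives $\eta\le0.01$.

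**The coordinate $z$ is rarely small.** If $z_t\le0.05$, then $\partial_zf(x_t)=(100+r)z_t-10\le-4.9$. By Cauchy–Schwarz,

$$\|\nabla f(x_t)\|_P^2\ge\frac{(\partial_zf(x_t))^2}{(P^{-1})_{zz}}\ge24,$$

so the step lowers $f$ by at least $12\eta$. Therefore $\tau_t\triangleq\eta\cdot\#\{s<t:z_s\le0.05\}$ is always below $0.06$.

**A nearly conserved quantity.** Let $\xi=y+\delta z$, the first coordinate of $P^{-1}x$. By (2),

$$\xi_{t+1}=\xi_t+\eta\left[c+(1-\|x_t\|)(\xi_t-\delta z_t)\right]. \tag{5}$$

We prove by induction that $\xi_t\le\delta\tau_t/10$, which is at most $0.006\,\delta$. This holds at $t=0$. Assume it at time $t$, so that $y_t\le0.026$. There are two cases.

- Suppose $\|x_t\|>\frac12$. Then $|y_t|>0.44$, so $y_t<-0.44$ and $\xi_t<-0.22$. The increment in (5) is at most $2.01\eta$, so $\xi_{t+1}<0$.
- Suppose $\|x_t\|\le\frac12$. If $z_t>0.05$, the bracket in (5) is at most $0.01\delta-0.022\delta<0$. If $z_t\le0.05$, it is at most $0.036\delta<\delta/10$, and $\tau_{t+1}=\tau_t+\eta$.

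In each case the claim holds at time $t+1$.

**The limit.** Let $\bar x=(\bar y,\bar z)$ be a limit point. Stationarity in $z$ gives $\bar z=10/(100+\bar r)\in(0.098,0.1]$, so $\bar y\le0.006\delta-\delta\bar z<-0.09\delta$. Stationarity in $y$ gives $1-\bar r=c/|\bar y|\in(0,\frac19)$. Hence $\bar y^2>0.78$.

The Hessian at $\bar x$ has diagonal entries above $0.66$ and $100$, and its off-diagonal entry is at most $0.1$ in absolute value. It is therefore positive definite, and $x_t\to\bar x$ by Lemma 2.2. Finally,

$$f(\bar x)-f(x_\star)\ge f(\bar y,\bar z)-f(-\bar y,\bar z)=2c|\bar y|>1.7c,$$

while $|f(\bar x)|\le0.68$. The approximation factor exceeds $1+2c=1+\delta/50$. ∎

### 4.2 Proof of Theorem 3.2

#### 4.2.1 The instance

We may take $P=\operatorname{diag}(1,p_1,\dots,p_N)$ with $p_k\le e^{-2N}$. Define

$$a_k=k-\tfrac12,\qquad\omega_k=e^{-a_k},\qquad\sigma_k^2=2p_k/\omega_k\le2e^{-N}.$$

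Write $x=(y,\sigma_1z_1,\dots,\sigma_Nz_N)$, so that $r^2=y^2+\sum_k\sigma_k^2z_k^2$, and let

$$f(x)=\tfrac13r^3-36y+\sum_{k=1}^N\left[z_k^2-2z_k(y-a_k)\right].$$

This has the form (1). In these coordinates one step of (2) reads

$$
y^+=y+\eta\Big(36+2\sum_kz_k-ry\Big),\qquad z_k^+=z_k+\eta\omega_k\left(y-a_k-z_k-\tfrac12r\sigma_k^2z_k\right). \tag{6}
$$

The next lemma, proved in Appendix B.1, shows that the slow variables hardly affect the norm.

**Lemma 4.1.** *For this instance the following hold.*

*(i) Every $x\in S$ satisfies $y<2N$, $\;r^2-y^2\le1$, and $\frac12r\sigma_k^2|z_k|\le1/N$ for all $k$.*

*(ii) If $y\ge N$, then $f(x)\ge-72N$.*

*(iii) We have $f(x_\star)\le-2N^3$, and Assumption A implies $\eta\le1/(6N)$.*

For $y\ge0$ we have $0\le ry-y^2\le\frac12(r^2-y^2)$. By (6) and Lemma 4.1(i), every iterate with $y\ge0$ therefore satisfies

$$
y^+\ge y-\eta y^2+\eta\Big(35+2\sum_kz_k\Big),\qquad z_k^+\ge(1-\eta\omega_k)z_k+\eta\omega_k\left(y-a_k-\tfrac1N\right). \tag{7}
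$$

Since $\eta\le1/(6N)$, both right-hand sides are non-decreasing in every $z_k$ and in $y\in[0,2N]$. We can thus bound the iterates from below by a subsolution.

#### 4.2.2 A subsolution that moves in logarithmic time

Our subsolution is built from the profile

$$\zeta(\theta)\triangleq\frac{\theta\log\theta}{1+\theta}-\frac{4\theta}{(1+\theta)^2},\qquad\theta>0.$$

**Lemma 4.2.** *The function $\zeta$ has the following properties.*

*(i) $\zeta(\theta)<0$ for $\theta\le1$, and $\zeta(\theta)<\log\theta$ for $\theta\ge1$.*

*(ii) If $0\le h\le\theta/12$, then $\zeta(\theta+h)\le\zeta(\theta)+h(\log\theta-\zeta(\theta))$.*

*(iii) If $0\le Y\le N+\frac12$, then $2\sum_{k=1}^N\zeta(e^{Y-a_k})\ge Y^2-31$.*

The proof is in Appendix B.2. Let $n$ be the first index with $\log(1+\eta n)\ge N$, and define

$$Y_t=\log\left(1+\eta\min\{t,n\}\right),\qquad\theta_{k,t}=e^{Y_t-a_k},\qquad Z_{k,t}=\zeta(\theta_{k,t})-\tfrac1N .$$

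Then $0\le Y_{t+1}-Y_t\le\eta$ and $0\le Y_t\le N+\frac12$. We claim that

$$y_t\ge Y_t\quad\text{and}\quad z_{k,t}\ge Z_{k,t}\qquad\text{for all }t\text{ and }k. \tag{8}$$

At $t=0$ we have $Y_0=0$ and $\theta_{k,0}<1$, so (8) follows from Lemma 4.2(i). Assume (8) at time $t$. By (7), monotonicity and Lemma 4.2(iii),

$$y_{t+1}\ge Y_t-\eta Y_t^2+\eta\left(35+Y_t^2-33\right)=Y_t+2\eta\ge Y_{t+1}.$$

For the slow variables, (7) gives

$$z_{k,t+1}\ge Z_{k,t}+\eta\omega_k\left(\log\theta_{k,t}-\zeta(\theta_{k,t})\right). \tag{9}$$

If $t<n$, then $\theta_{k,t+1}=\theta_{k,t}+\eta\omega_k$, and $\eta\omega_k\le\eta\theta_{k,t}\le\theta_{k,t}/12$. By Lemma 4.2(ii), the right-hand side of (9) is at least $Z_{k,t+1}$.

If $t\ge n$, then $\theta_{k,t}>1$. By Lemma 4.2(i), the right-hand side of (9) is at least $Z_{k,t}=Z_{k,t+1}$. This proves (8), and in particular $y_t\ge N$ for all $t\ge n$.

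#### 4.2.3 The limit

Any limit point $\bar x$ lies in $S$ and has $\bar y\ge N$. It is a fixed point of (6), so Lemma 4.1(i) gives

$$|\bar z_k-(\bar y-a_k)|\le\tfrac1N,\qquad\Big|\bar y^2-36-2\sum_k\bar z_k\Big|\le1 .$$

Since $2\sum_ka_k=N^2$, we obtain $|(\bar y-N)^2-36|\le3$. Hence $\bar y\ge N+5$.

Let $\mathbf e$ be the first coordinate vector. The quadratic part of $f$ equals $\sum_k(z_k-y)^2-Ny^2$, so $A\succeq-2N\mathbf e\mathbf e^T$. The Hessian is $2$-Lipschitz and $\|\bar x-\bar y\mathbf e\|\le1$. Therefore

$$\nabla^2f(\bar x)\succeq\nabla^2f(\bar y\mathbf e)-2I\succeq(\bar y-2)I+(\bar y-2N)\mathbf e\mathbf e^T .$$

The last matrix has eigenvalues $\bar y-2>0$ and $2(\bar y-N)-2\ge8$. So $\bar x$ is a nondegenerate local minimizer, and $x_t\to\bar x$ by Lemma 2.2.

By Lemma 4.1 we have $|f(\bar x)|\le72N$ and $|f(x_\star)|\ge2N^3$. Also $\|\bar x\|\ge N$. Both bounds of the theorem follow. ∎

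### 4.3 Proof of Theorem 3.3

Normalize $P$ so that $\kappa^{-1}I\preceq P\preceq I$, and write $g_t=\nabla f(x_t)$.

#### 4.3.1 Part (i): the cost of increasing the norm

The trapezoid rule is exact for quadratics, so its error on $f$ isolates the regularizer.

**Lemma 4.3.** *If $r'=\|x'\|\ge r=\|x\|$, then*

$$\tfrac\rho6(r'-r)^3\le f(x)-f(x')+\tfrac12\left(\nabla f(x)+\nabla f(x')\right)^T(x'-x).$$

**Proof.** The quadratic and linear parts of $f$ contribute nothing to the right-hand side. The cubic part contributes $\rho$ times

$$\tfrac13(r^3-r'^3)+\tfrac12(rx+r'x')^T(x'-x)=\tfrac16(r'^3-r^3)-\tfrac12(r'-r)x^Tx'.$$

Since $x^Tx'\le rr'$, this is at least $\frac16(r'-r)^3$. ∎

Define

$$E=|f(\bar x)|,\qquad\ell=(E/\rho)^{1/3},\qquad\Delta_t=f(x_t)-f(x_{t+1}),\qquad q_t=\eta\|g_t\|_P^2 .$$

By Lemma 2.2, $q_t\le2\Delta_t$ and $\sum_t\Delta_t=E$.

For $k\ge0$, let $I_k=\{2^k-1,\dots,2^{k+1}-2\}$ and $E_k=\sum_{t\in I_k}\Delta_t$. Choose $s_k\in I_k$ minimizing $\Delta_t$, and put $r_k=\|x_{s_k}\|$. Then $s_0=0$ and

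$$q_{s_k}\le2^{1-k}E_k. \tag{10}$$

**One time scale.** Let $F_k=E_k+E_{k+1}$. The displacement $x_{s_{k+1}}-x_{s_k}$ is a sum of fewer than $3\cdot2^k$ steps $-\eta Pg_t$, all with $t\in I_k\cup I_{k+1}$. For $s\in\{s_k,s_{k+1}\}$, Cauchy–Schwarz and (10) give

$$\left|g_s^T(x_{s_{k+1}}-x_{s_k})\right|\le\sqrt{q_s}\sum_{t=s_k}^{s_{k+1}-1}\sqrt{q_t}\le\sqrt{2^{1-k}F_k}\,\sqrt{3\cdot2^k\cdot2F_k}=\sqrt{12}\,F_k .$$

If $r_{k+1}\ge r_k$, Lemma 4.3 now yields $\frac\rho6(r_{k+1}-r_k)^3\le(1+\sqrt{12})F_k\le\frac92F_k$. So in all cases $r_{k+1}-r_k\le3(F_k/\rho)^{1/3}$. Since $\sum_kF_k\le2E$, Hölder's inequality gives

$$r_{j+m}-r_j\le3m^{2/3}(2E/\rho)^{1/3}\le4m^{2/3}\ell\qquad\text{for every }j\ge0. \tag{11}$$

**Early times.** Let $j$ be the least non-negative integer with $2^j\eta\rho\ell\ge1$. If $j=0$, then $r_j=0$. Otherwise $2^j\eta<2/(\rho\ell)$. Using $P\preceq I$ and $s_j<2^{j+1}$,

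$$r_j\le\sum_{t<s_j}\sqrt{\eta q_t}\le\sqrt{2^{j+1}\eta\cdot2E}\le\sqrt8\,\ell .$$

Set $k=j+m$. With (11) we obtain $r_k\le(3+4m^{2/3})\ell$.

**Late times.** We have $2^k\eta\ge\kappa/(\rho\ell)$. By $P\succeq\kappa^{-1}I$ and (10),

$$\|g_{s_k}\|^2\le\frac{\kappa q_{s_k}}{\eta}\le\frac{2\kappa E}{2^k\eta}\le2\rho^2\ell^4 .$$

Suppose that $\bar r=\|\bar x\|>2r_k$. We apply Lemma 4.3 to $x_{s_k}$ and $\bar x$, using $\nabla f(\bar x)=0$ and $\|\bar x-x_{s_k}\|\le\frac32\bar r$. This gives

$$\tfrac{\rho}{48}\bar r^3\le\rho\ell^3+\tfrac{3\sqrt2}{4}\rho\ell^2\bar r,$$

which forces $\bar r<8\ell$. In either case,

$$\bar r\le\max\{2r_k,8\ell\}\le8(1+m^{2/3})\ell .$$

Cubing gives $\rho\bar r^3\le2^{11}(1+m^2)E$. The bound on the approximation factor then follows from Lemma 2.1.

#### 4.3.2 Part (ii): nearly aligned preconditioners

We may assume that $\bar x$ is not a global minimizer, so that $\bar\mu\triangleq\lambda_1+\rho\|\bar x\|<0$. Choose the sign of $v_1$ so that $c\triangleq-v_1^Tb\ge0$. The following fact is proved in Appendix C.

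**Lemma 4.4.** *If $\bar x$ is second-order stationary and not a global minimizer, then $c>0$, $\;v_1^T\bar x=c/\bar\mu<0$, and $f(\bar x)-f(x_\star)\le2c\|x_\star\|$.*

It remains to show that the iterates can reach $\bar x$ only if $c$ is small. Let

$$y_t=v_1^Tx_t,\qquad\xi_t=\alpha^{-1}v_1^TP^{-1}x_t,\qquad\mu_t=\lambda_1+\rho\|x_t\| .$$

By (4) and $\lambda_1<0$, we have $|y_t-\xi_t|\le2\chi L$ and $|\mu_t|\le2\rho L$. The iteration (2) gives

$$\xi_{t+1}=\Big(1-\frac{\eta\mu_t}{\alpha}\Big)\xi_t+\frac\eta\alpha\big(c-\mu_t(y_t-\xi_t)\big).$$

The coefficient of $\xi_t$ is non-negative, since $\eta\mu_t\le\eta v_1^T\nabla^2f(x_t)v_1\le\alpha$ by Assumption A.

Suppose that $c>4\chi\rho L^2$. Then $\xi_t\ge0$ for all $t$, and hence $v_1^T\bar x\ge-2\chi L$. By Lemma 4.4 and $|\bar\mu|\le\rho L$, this gives $c\le2\chi\rho L^2$, a contradiction. So $c\le4\chi\rho L^2$, and Lemma 4.4 together with (4) yields

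$$f(\bar x)-f(x_\star)\le2cL\le8\chi\rho L^3=48\,\chi\,|f(x_\star)|. \qquad\blacksquare$$

## 5 Application: The outer Newton iteration

The first inequality in Theorem 3.3(i) is the sufficient decrease property behind the complexity bound of Nesterov and Polyak [14]. It requires no second-order hypothesis.

Let $\Phi$ be bounded below and have a $2\rho$-Lipschitz Hessian. Consider the idealized method $w_{j+1}=w_j+\bar x_j$, where $\bar x_j$ is a limit point of (2) for $A=\nabla^2\Phi(w_j)$ and $b=\nabla\Phi(w_j)$. The preconditioner and step size may depend on $j$, as long as the condition number is at most $\kappa$ and Assumption A holds.

**Proposition 5.1.** *For every $\epsilon>0$, this method reaches a point with $\|\nabla\Phi(w_j)\|\le\epsilon$ within*

$$1+C\log^2(2\kappa)\,\frac{\sqrt\rho\,(\Phi(w_0)-\inf\Phi)}{\epsilon^{3/2}}$$

*outer iterations.*

**Proof.** By [14, Lemma 1], we have $\Phi(w_j+x)\le\Phi(w_j)+f(x)$ and $\|\nabla\Phi(w_j+x)-b-Ax\|\le\rho\|x\|^2$ for all $x$. Stationarity of $\bar x_j$ then gives $\|\nabla\Phi(w_{j+1})\|\le2\rho\|\bar x_j\|^2$. If this gradient norm exceeds $\epsilon$, Theorem 3.3(i) shows that the step lowers $\Phi$ by at least $\epsilon^{3/2}/(C\sqrt\rho\log^2(2\kappa))$. Summing over $j$ completes the proof. ∎

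## 6 Discussion

### 6.1 Avoiding the loss

Theorem 3.3(ii) identifies a safe class of preconditioners. If $P$ is a function of $A$, such as a polynomial or a shifted inverse, then $\chi=0$ and every second-order stationary limit point is a global minimizer. A related distortion angle appears in the analysis of preconditioned inverse iteration [1].

For general $P$, one step outside the dynamics reduces the factor to a constant. At a stationary point,

$$f(\bar x)=\tfrac12b^T\bar x-\tfrac\rho6\|\bar x\|^3,\qquad f(-\bar x)=-\tfrac32b^T\bar x-\tfrac\rho6\|\bar x\|^3 .$$

The smaller of these two values is at most $-\frac\rho6\|\bar x\|^3$. If $\bar x$ is second-order stationary, Lemma 2.1 shows that the better of $\pm\bar x$ has approximation factor at most $25$. Theorem 3.2 shows that this comparison can gain an unbounded factor.

### 6.2 Open questions

Our guarantees concern limit points and give no convergence rate. We have not proved that the limit of (2) is second-order stationary for almost every $b$, as it is when $P=I$. The main example uses $\Theta(\log\kappa)$ dimensions, and we do not know the worst-case factor in fixed dimension as $\kappa\to\infty$. Finally, the proof of Theorem 3.3 compares gradients at distant times in a single inner product. It therefore does not cover preconditioners that change during the run.

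## Appendix A. Proof of Lemma 2.2

Let $x_t\in S$ have gradient $g\ne0$. Put $q=\eta\|g\|_P^2$ and $\varphi(s)=f(x_t-s\eta Pg)$. Then $\varphi(0)\le0$ and $\varphi'(0)=-q$. By Assumption A, $\varphi''(s)\le q$ whenever $\varphi(s)\le0$.

Let $s_1\in(0,1]$ be maximal such that $\varphi\le0$ on $[0,s_1]$. Then $\varphi(s_1)\le\varphi(0)-q(s_1-s_1^2/2)<0$. By continuity $s_1=1$, which gives the descent inequality.

Summing this inequality shows that $\nabla f(x_t)\to0$, so limit points are stationary. Their common value is negative because $\nabla f(x_0)=b\ne0$. The sequence is bounded and $x_{t+1}-x_t\to0$, so its set of limit points is connected. A stationary point with nonsingular Hessian is isolated among stationary points, so if it is a limit point it is the only one. ∎

## Appendix B. Proofs of technical results from Section 4.2

### B.1 Proof of Lemma 4.1

Completing squares and using $r\ge|y|$ gives

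$$f(x)\ge\phi(y)+\sum_k(z_k-y+a_k)^2,\qquad\phi(y)\triangleq\tfrac13|y|^3-36y-\sum_k(y-a_k)^2 .$$

Since $\sum_ka_k=N^2/2$ and $\sum_ka_k^2=N^3/3-N/12$,

$$\phi(y)=\tfrac13(y-N)^3-36y+\tfrac N{12}\qquad\text{for }y\ge0. \tag{12}$$

*Part (ii).* For $y=N+s$ with $s\ge0$, (12) gives $\phi(y)\ge-36N+\frac13s^3-36s\ge-36N-144\ge-72N$.

*Part (i).* For $y\ge2N$, (12) gives $\phi(y)\ge y^3/24-36y>0$. For $|y|\ge5N$ we have $\sum_k(y-a_k)^2\le N(|y|+N)^2\le0.288|y|^3$, and again $\phi(y)>0$. So $-5N<y<2N$ on $S$.

It follows that $\sum_k(y-a_k)^2\le36N^3$ and $\sum_k(z_k-y+a_k)^2\le-\phi(y)\le37N^3$. Hence $\|z\|\le13N^{3/2}$. For $N\ge20$ we conclude that

$$r^2-y^2\le338N^3e^{-N}\le1,\qquad r\le6N,\qquad\tfrac12r\sigma_k^2|z_k|\le78N^{5/2}e^{-N}\le\tfrac1N .$$

*Part (iii).* Take $y=-3N$ and $z_k=y-a_k$. Then $r^2\le9N^2+1$ and $\sum_k(y-a_k)^2\ge12N^3$, so

$$f\le(9N^3+2N)+108N-12N^3\le-2N^3 .$$

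This point lies in $S$, and there $\partial_y^2f=r+y^2/r\ge2|y|=6N$. Since the first diagonal entry of $P^{-1}$ is $1$, Assumption A gives $6N\eta\le1$. ∎

### B.2 Proof of Lemma 4.2

Part (i) is immediate from the definition.

*Part (ii).* Differentiation gives

$$\zeta'(\theta)=\frac{\log\theta}{(1+\theta)^2}+\frac1{1+\theta}-\frac{4(1-\theta)}{(1+\theta)^3}.$$

Using $\theta\log\theta\ge-1/e$, we obtain

$$(1+\theta)\left(\log\theta-\zeta(\theta)-\zeta'(\theta)\right)=\frac{\theta\log\theta}{1+\theta}-1+\frac{4(1+\theta^2)}{(1+\theta)^2}\ge-\frac1e-1+2>\frac12$$

and

$$\theta(1+\theta)\zeta''(\theta)=\frac{1-\theta}{1+\theta}-\frac{2\theta\log\theta}{(1+\theta)^2}+\frac{4\theta(4-2\theta)}{(1+\theta)^3}\le1+\frac2e+4<6 .$$

For $0\le h\le\theta/12$, Taylor's theorem therefore gives

$$\zeta(\theta+h)-\zeta(\theta)\le h\zeta'(\theta)+\frac{3h^2}{\theta(1+\theta)}\le h\Big(\zeta'(\theta)+\frac1{4(1+\theta)}\Big)\le h\left(\log\theta-\zeta(\theta)\right).$$

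*Part (iii).* Treating $v\ge0$ and $v\le0$ separately shows that

$$\zeta(e^v)\ge\max\{v,0\}-(|v|+4)e^{-|v|}.$$

The error term decreases in $|v|$, and the points $Y-a_k$ are spaced one apart. So the errors sum to at most $2\sum_{i\ge0}(i+4)e^{-i}<15$.

Let $i\in\{0,\dots,N\}$ satisfy $|Y-i|\le\frac12$. Then

$$2\sum_{k=1}^N\max\{Y-a_k,0\}\ge2\sum_{k=1}^i(Y-a_k)=Y^2-(Y-i)^2\ge Y^2-\tfrac14 .$$

Combining the two estimates proves the claim. ∎

## Appendix C. Proof of Lemma 4.4

Let $\bar r=\|\bar x\|$, $r_\star=\|x_\star\|$ and $H=A+\rho\bar rI$. We have $Hv_1=\bar\mu v_1$ with $\bar\mu<0$, and $r_\star>\bar r$ because $\lambda_1+\rho r_\star\ge0$. The Hessian condition says that

$$h^THh\ge-\rho(\bar x^Th)^2/\bar r\qquad\text{for all }h. \tag{13}$$

Taking $h=v_1$ shows that $v_1^T\bar x\ne0$. Stationarity gives $\bar\mu\,v_1^T\bar x=c$, so $c>0$ and $v_1^T\bar x=-u$ with $u=c/|\bar\mu|$. Likewise $(\lambda_1+\rho r_\star)v_1^Tx_\star=c$, so $v\triangleq v_1^Tx_\star>0$. Both $u$ and $v$ are at most $r_\star$.

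*Case $v<u$.* For $w\perp v_1$, choose $s$ with $\bar x^T(w+sv_1)=0$. Then (13) gives $w^THw\ge|\bar\mu|s^2\ge0$, so $H$ is positive semidefinite on $v_1^\perp$. By (3),

$$f(x_\star)-f(\bar x)\ge\tfrac12\bar\mu(u+v)^2\ge-2|\bar\mu|u^2=-2cu .$$

*Case $v\ge u$.* Let $x'=x_\star-2vv_1$, so that $\|x'\|=r_\star$ and $f(x')=f(x_\star)+2cv$. It suffices to show that $f(x')\ge f(\bar x)$. Put $h=x'-\bar x$. We claim that

$$h^THh\ge-\rho\bar r(r_\star-\bar r)^2 .$$

If $\bar x^Th\ge0$, this follows from (13) and $\bar x^Th\le\b ar r(r_\star-\bar r)$. If $\bar x^Th<0$, choose $s>0$ so that $h'=h-sv_1$ is orthogonal to $\bar x$. Since $v_1^Th=-(v-u)$, (13) gives

$$0\le h'^THh'=h^THh+\bar\mu\left[(v-u+s)^2-(v-u)^2\right]\le h^THh,$$

and the claim holds again. Substituting it into (3),

$$f(x')-f(\bar x)\ge\rho(r_\star-\bar r)^2\Big(-\frac{\bar r}2+\frac{\bar r+2r_\star}6\Big)=\frac\rho3(r_\star-\bar r)^3\ge0 .$$

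In both cases $f(\bar x)-f(x_\star)\le2c\max\{u,v\}\le2cr_\star$. ∎
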